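\documentclass[12pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,bm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bpk}{\binom{p-1}{k-1}}

\title[Interaction Screening versus Pseudolikelihood]{A Worst-Case Separation of Interaction Screening and Pseudolikelihood for Tensor Learning in Well-Conditioned Ising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We compare the two standard $\ell_1$-regularized nodewise estimators for $k$-spin Ising models, interaction screening and pseudolikelihood. Fix $k\ge2$, and consider models on $p$ nodes that have bounded degree, nonzero couplings bounded away from zero and $\ell_1$-width at most $\gamma$, and that satisfy a restricted eigenvalue condition with a small fixed constant. For large fixed $\gamma$ and $p\to\infty$, we show that the worst-case sample complexity of recovering the hypergraph by interaction screening is of order $e^{2\gamma}\log p$, and that no estimator does better. For pseudolikelihood it is of order $e^{4\gamma}\log p$, up to a factor $\gamma^2$. The lower bound covers the whole regularization path: in an explicit model of degree four, half of the true hyperedges are estimated as exactly zero, at every node and for every value of the penalty. This answers, in the worst-case sense, a question of Liu and Mukherjee. The proof rests on a deterministic limit for the penalized objective when the sample size is proportional to $\log p$, which remains valid when the estimator overfits.
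\end{abstract}

\maketitle

\section{Introduction}\label{int}
In a $k$-spin Ising model, binary variables interact in groups of $k$ along the hyperedges of a weighted hypergraph. The basic statistical task is to reconstruct this hypergraph from independent samples. When degrees and couplings are bounded, a number of samples logarithmic in the number of nodes suffices, both for $k=2$ \cite{bresler,santhanam} and for higher orders \cite{hamilton,klivans,vuffray2}. Two convex methods are in common use. The regularized pseudolikelihood estimator (RPLE) runs an $\ell_1$-penalized logistic regression at each node \cite{besag,ravikumar,liubiswas}. The regularized interaction screening estimator (RISE) of Vuffray et al.\ \cite{vuffray} replaces the logistic loss by an exponential loss.

It is natural to ask which of the two is better. For $k=2$, Lokhov et al.\ \cite{lokhov} proved upper bounds for both, noted that these bounds are not tight, and found an advantage for interaction screening in experiments. Liu and Mukherjee \cite{liu} analyzed both methods for general $k$ under a restricted eigenvalue assumption, and obtained the same guarantee for each. Their simulations also favored the RISE, and they asked whether its advantage can be proved. Classical theory points the other way, since the pseudolikelihood at a node is a true conditional likelihood and is therefore efficient in fixed dimension.

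We show that in high dimensions, under the assumption of \cite{liu}, the RISE is minimax optimal, while the RPLE loses a factor exponential in the coupling strength, however it is tuned.

\subsection{The Tensor Recovery Problem}
For $A\subseteq[p]:=\{1,\ldots,p\}$, write $x_A:=\prod_{i\in A}x_i$. The $k$-spin Ising model is
\begin{equation*}
\p_\theta(\bm x)\propto\exp\Big(\sum_{e\subseteq[p],\,|e|=k}\theta_e x_e\Big),\qquad \bm x\in\{-1,1\}^p .
\end{equation*}
In terms of the symmetric tensor $\bm J$ of \cite{liu}, we have $\theta_e=k!J_e$. The hyperedges are the sets $e$ with $\theta_e\ne0$. For a node $r$, let $\theta_r:=(\theta_e)_{e\ni r}$ and let $S$ be its support. The \emph{degree} of $r$ is $|S|$, and its \emph{width} is $\|\theta_r\|_1$. We write $d$ and $\gamma$ for upper bounds on these quantities. The bounds in \cite{liu} are stated with $k!\,d\max_e|J_e|$ in place of the width. Throughout,
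$$\Lambda:=\log\bpk .$$

Given independent samples $\bm x^{(1)},\ldots,\bm x^{(n)}$, a loss $\phi$ and a penalty $\lambda>0$, a nodewise estimator of $\theta_r$ is any
\begin{equation}\label{est}
\hat\theta_r\in\arg\min_{\vartheta}\ \cL(\vartheta)+\lambda\|\vartheta\|_1,\qquad
\cL(\vartheta):=\frac1n\sum_{i=1}^n\phi\Big(\sum_{e\ni r}\vartheta_ex_e^{(i)}\Big).
\end{equation}
The RISE uses $\phi(z)=e^{-z}$, and the RPLE uses $\phi(z)=\log(1+e^{-2z})$. We call a model \emph{well-conditioned} if the following assumption, taken from \cite{liu}, holds at every node with a constant $\alpha\in(0,1]$.

\begin{assumption}\label{asm}
Let $Q:=(\E[x_ex_{e'}])_{e,e'\ni r}$ and $K:=\{\eta:\|\eta\|_1\le4\|\eta_S\|_1\}$. Then $\eta^\top Q\eta\ge\alpha\|\eta\|_2^2$ for all $\eta\in K$.
\end{assumption}

Fix $k\ge2$, $d\ge4$ and $\alpha\le1/576$, and suppose that nonzero couplings have absolute value at least $1$. For large fixed $\gamma$ and $p\to\infty$, we obtain the following worst-case sample sizes for recovering the hypergraph, up to factors depending on $k,d,\alpha$. Corollary \ref{cor} gives the precise statement.

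\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc}
 & upper bound of \cite{liu} & upper bound here & lower bound here\\ \hline
RPLE & $e^{4\gamma}\log p$ & $e^{4\gamma}\log p$ & $\gamma^{-2}e^{4\gamma}\log p$\\
RISE & $e^{4\gamma}\log p$ & $e^{2\gamma}\log p$ & $e^{2\gamma}\log p$\\
best estimator & $e^{4\gamma}\log p$ & $e^{2\gamma}\log p$ & $e^{2\gamma}\log p$
\end{tabular}
\end{center}

The main contribution is the lower bound for the RPLE. We exhibit a single model in which certain true hyperedges never enter the regularization path. They therefore cannot be recovered by cross-validation, an information criterion, oracle tuning, thresholding, combining the estimates from different nodes, or refitting on the selected hyperedges.

\subsection{Related Work on Lower Bounds for Regularized Estimators}
Bento and Montanari \cite{bento} showed that the support of the RPLE can be wrong at low temperature. That failure comes from a lack of incoherence, and it is repaired by thresholding \cite{lokhov}. Ours is a failure by omission, which thresholding cannot repair. Upper bounds for constrained versions of the estimators appear in \cite{wu,vuffray2,dedieu}, and local losses are compared by the replica method in \cite{opper}. Information-theoretic lower bounds for Ising models go back to Santhanam and Wainwright \cite{santhanam}. We know of no earlier proof that the RISE and the RPLE have different sample complexity exponents.

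In linear regression, Zhang et al.\ \cite{zhang} proved lower bounds for penalized estimators that hold for all penalties, using ill-conditioned designs. Small penalties need real care in such results, because even the minimum $\ell_1$-norm interpolator can be consistent \cite{wang}. We handle them through the convex hull of the irrelevant features. That the hull of exponentially many random sign vectors is governed by an entropy function is an idea of Dyer, F\"uredi and McDiarmid \cite{dyer}. We prove the version that we need, for dependent features.

Our upper bound follows the scheme of \cite{nega,liu}. Its improvement over \cite{liu} comes from the observation in \cite{vuffray} that the interaction screening score has variance one.

\subsection{Structure of the Paper}
Section \ref{sec:main} contains the main results. It gives an upper bound for a general class of losses, introduces the hard model, and proves the two lower bounds. Section \ref{sec:disc} discusses the scope of the results. The supporting lemmas and propositions are proved in the appendices. The letters $C,c,M_1,M_2$ denote positive absolute constants, and $C$ may change from line to line.

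\section{Main Results}\label{sec:main}

\subsection{A General Class of $\ell_1$-Penalized Estimators}
The exponential and logistic losses have the same population minimizer \cite{friedman}. We treat them together through the following condition.

\begin{condition}\label{cond}
We have $\phi(z)=\int_z^\infty\psi(y)\,dy$, where $\psi:\R\to(0,\infty)$ is continuously differentiable, $\psi(0)=1$, and
$$\psi(-z)=e^{2z}\psi(z),\qquad -\psi'(z)\ge\psi(|z|)\qquad\text{for all }z\in\R .$$
\end{condition}

The RISE has $\psi(z)=e^{-z}$, and the RPLE has $\psi(z)=1-\tanh z$. Both satisfy Condition \ref{cond}. Under this condition $\psi$ is decreasing, so that $\phi$ is convex, and
\begin{equation}\label{mono}
e^{2z}\psi(z)\text{ is increasing on }\R,\qquad e^z\psi(z)\text{ is even and nonincreasing on }[0,\infty).
\end{equation}
It follows that $\psi(z)\le e^{-z}$ and $\phi''(z)\le2\psi(z)$ for all $z$, and that for $z\ge0$,
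\begin{equation}\label{loss}
\psi(z)\ge e^{-2z},\qquad \tfrac12\psi(z)\le\phi(z)\le\psi(z),\qquad z\le\phi(-z)\le1+z\psi(-z).
\end{equation}
It turns out that the sample complexity is governed by $\psi(\gamma)^{-2}$. This equals $e^{2\gamma}$ for the RISE, and lies between $e^{4\gamma}/4$ and $e^{4\gamma}$ for the RPLE.

\begin{theorem}\label{thm:up}
Let $\phi$ satisfy Condition \ref{cond}. Suppose that node $r$ has degree at most $d$ and width at most $\gamma$, and satisfies Assumption \ref{asm}. For $\varepsilon\in(0,1)$, put $\Lambda_\varepsilon:=\Lambda+\log(4/\varepsilon)$ and $\lambda:=6\sqrt{\Lambda_\varepsilon/n}$. If
$$n\ge M_1\frac{d^2\Lambda_\varepsilon}{\alpha^2\psi(\gamma)^2},$$
then with probability at least $1-\varepsilon$, every minimizer in \eqref{est} satisfies
$$\|\hat\theta_r-\theta_r\|_2\le\frac{M_2\sqrt d}{\alpha\,\psi(\gamma)}\sqrt{\frac{\Lambda_\varepsilon}{n}}.$$
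\end{theorem}

\begin{proof}
Let $\Delta(\eta):=\cL(\theta_r+\eta)-\cL(\theta_r)-\langle\nabla\cL(\theta_r),\eta\rangle$. Since $\psi(\gamma)\le e^{-\gamma}$, Lemmas \ref{lem:grad} and \ref{lem:curv} apply, and we work on the intersection of their events. Put $\hat\eta:=\hat\theta_r-\theta_r$ and $\eta:=\hat\eta/\max\{1,\|\hat\eta\|_1\}$. By convexity, the penalized objective at $\theta_r+\eta$ is at most its value at $\theta_r$. Lemma \ref{lem:grad} then gives
$$0\le\Delta(\eta)\le\tfrac\lambda2\|\eta\|_1+\lambda(\|\eta_S\|_1-\|\eta_{S^c}\|_1)=\tfrac\lambda2(3\|\eta_S\|_1-\|\eta_{S^c}\|_1).$$
Hence $\eta\in K$ and $\Delta(\eta)\le\frac32\lambda\sqrt d\|\eta\|_2$. By Lemma \ref{lem:curv}, $\|\eta\|_2\le45\lambda\sqrt d/(\alpha\psi(\gamma))$. If $M_1$ is large enough, this gives $\|\eta\|_1\le4\sqrt d\|\eta\|_2<1$, so that $\eta=\hat\eta$.
\end{proof}

\subsection{A Frustrated Ring and the Minimax Lower Bound}
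Let $k\ge2$ and $\gamma\ge8$. Take disjoint blocks of nodes $B_0,\ldots,B_7$ whose sizes alternate between $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$. Put $\sigma_j:=x_{B_j}$ for $0\le j\le7$, and extend the sequence by $\sigma_{j+8}:=-\sigma_j$. For $\omega\in\{0,1\}$, a \emph{ring} is the $k$-spin model on these $4k$ nodes with exponent
\begin{equation}\label{ring}
\Big(\frac\gamma2-1\Big)\sum_{j=0}^7\sigma_j\sigma_{j+1}+\omega\sum_{j=0}^7\sigma_j\sigma_{j+3}.
\end{equation}
We call the hyperedges in the second sum \emph{chords}. When $\omega=1$, the ring has sixteen hyperedges, of which eight are chords, and each of its nodes has degree $4$ and width $\gamma$. A node in no hyperedge is called \emph{free}.

The eight \emph{bonds} $\sigma_j\sigma_{j+1}$ have product $-1$. We call the vector of bonds the \emph{type} of the configuration, and write $\cT$ for the set of $128$ types and $P_\tau$ for the probability of type $\tau$. For $w\in\{0,\ldots,7\}$, the \emph{ground type} $w$ is the type whose only negative bond is $\sigma_w\sigma_{w+1}$. All other types are \emph{excited}, and $q$ denotes their total probability.

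The expression \eqref{ring} is invariant under the shift $j\mapsto j+1$, so we may always label the blocks so that a given ring node $r$ lies in $B_0$. This only changes the signs of some coordinates. The variables $Z_j:=\sigma_0\sigma_j$, $1\le j\le7$, are functions of the type, and on the ground types
\begin{equation}\label{Z}
Z_j(w)=1\ \text{ if }j\le w,\qquad Z_j(w)=-1\ \text{ if }j>w.
\end{equation}
Thus any function $h=\sum_j\vartheta_jZ_j$ on $\cT$ satisfies
\begin{equation}\label{hdiff}
h_7=-h_0,\qquad h_w-h_{w-1}=2\vartheta_w\quad(1\le w\le7).
\end{equation}
Call a $k$-set containing $r$ a \emph{core set} if it equals $B_0\cup B_j$ for some $j$, and \emph{spurious} otherwise. The set $\mathcal J$ of indices $j$ that occur is $\{1,\ldots,7\}$ for even $k$, and $\{1,3,5,7\}$ for odd $k$. The chords through $r$ correspond to $j=3$ and $j=5$.

Lemma \ref{lem:ring} shows that the ground types are equally likely, that $q\le Ce^{-2\gamma}$, and that every model made of disjoint rings and free nodes is well-conditioned with $\alpha=1/576$.

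\begin{theorem}\label{thm:minimax}
Let $k\ge2$, $\gamma\ge8$ and $p\ge64k$. If $n\le c\,e^{2\gamma}\log\lfloor p/4k\rfloor$, then for every estimator of the hypergraph there is a model made of disjoint rings and free nodes on which it errs with probability at least $1/2$.
\end{theorem}

\begin{proof}
Take $N:=\lfloor p/4k\rfloor\ge16$ disjoint rings. Let $\p_0$ be the model with $\omega=0$ in every ring, and let $\p_i$ have $\omega=1$ in ring $i$ only. Up to an additive constant, $\log(\p_i/\p_0)$ is the function $D:=\sum_j\sigma_j\sigma_{j+3}-2$ of ring $i$. We have $|D|\le10$, and $D$ vanishes on the ground types by Lemma \ref{lem:ring}. Hence
$$\mathrm{KL}(\p_i\|\p_0)\le \mathrm{KL}(\p_i\|\p_0)+\mathrm{KL}(\p_0\|\p_i)=\E_iD-\E_0D\le Ce^{-2\gamma}.$$
By Fano's inequality, a uniformly random index $i\in[N]$ is identified with probability at most $(Cne^{-2\gamma}+\log2)/\log N$. This is at most $1/2$ if $c$ is small.
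\end{proof}

\subsection{A Lower Bound Along the Whole Regularization Path}
We now state the main theorem.

\begin{theorem}\label{thm:path}
There are absolute constants $c,\nu_0>0$ with the following property. Fix $k\ge2$, $\gamma\ge8$, a loss satisfying Condition \ref{cond}, and a number $\nu$ with
\begin{equation}\label{range}
\nu_0\le\nu\le\frac{c}{\gamma^2\psi(\gamma)^2}.
\end{equation}
Consider the model made of one ring with $\omega=1$ and $p-4k$ free nodes, and let $p\to\infty$ with $n/\Lambda\to\nu$. Then, with probability tending to one, the following holds simultaneously for all nodes $r$, all $\lambda>0$ and all minimizers in \eqref{est}: every chord containing $r$ receives the coefficient zero.
\end{theorem}

The informal reason is as follows. The chords are visible only in the excited samples. These have frequency about $e^{-2\gamma}$, and the loss has slope at most $\psi(-\gamma)=e^{2\gamma}\psi(\gamma)$ on them. So a penalty much larger than $\psi(\gamma)$ suppresses the chords. On the other hand, the noise in the gradient has size $\nu^{-1/2}$ for every loss, because the local field at $r$ vanishes on the ground types $0$ and $7$. The difficulty is to show that nothing is gained by taking $\lambda$ below this noise level, where the estimator overfits.

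Fix $r\in B_0$, and let $\tau_i$ be the type of sample $i$. Let $\Xi:=(x_e^{(i)})$ be the matrix whose rows are indexed by the samples and whose columns are indexed by the spurious sets. For $h\in\R^\cT$, define
$$V(h):=\min_\eta\Big\{\frac1n\sum_{i=1}^n\phi\big(h_{\tau_i}+(\Xi\eta)_i\big)+\lambda\|\eta\|_1\Big\}.$$
The core coordinates of a minimizer in \eqref{est} then minimize $V(\sum_{j\in\mathcal J}\vartheta_jZ_j)+\lambda\|\vartheta\|_1$.

To describe the limit of $V$, let
$$I(x):=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}\qquad(|x|\le1),$$
with $I(x):=\infty$ for $|x|>1$. For $v,h\in\R^\cT$, put
\begin{align*}
\|v\|_{(\nu)}&:=\inf\Big\{t>0:\sum_\tau P_\tau I(v_\tau/t)\le\frac1\nu\Big\},\\
W(h)&:=\min_{v}\Big\{\sum_\tau P_\tau\phi(h_\tau+v_\tau)+\lambda\|v\|_{(\nu)}\Big\}.
\end{align*}
Since $I$ is even and convex, $\|\cdot\|_{(\nu)}$ is a norm, and it is nondecreasing in each $|v_\tau|$. The next result says that the spurious coordinates together act like one free function of the type, priced by this norm.

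\begin{proposition}\label{prop:limit}
Consider the model and loss of Theorem \ref{thm:path}, and let $p\to\infty$ with $n/\Lambda\to\nu\in(0,\infty)$. For every $\delta>0$, with probability tending to one,
\begin{equation}\label{approx}
(1+\delta)^{-1}W(h)\le V(h)\le(1+\delta)W(h)\qquad\text{for all }h\in\R^\cT\text{ and all }\lambda>0.
\end{equation}
\end{proposition}

The error in \eqref{approx} is multiplicative, so the approximation remains useful for arbitrarily small $\lambda$.

Given a minimizer in \eqref{est}, write $\vartheta$ for its core coordinates, with $\vartheta_j:=0$ for $j\notin\mathcal J$, and $\eta$ for its spurious coordinates. Put
\begin{equation}\label{weights}
h:=\sum_j\vartheta_jZ_j,\qquad m_\tau:=\frac1n\sum_{i:\tau_i=\tau}\psi\big(h_\tau+(\Xi\eta)_i\big)\ge0.
\end{equation}
Thus $m_\tau$ is the weight of type $\tau$ in the optimality conditions.

\begin{proposition}\label{prop:weights}
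For suitable absolute constants $c$ and $\nu_0$, let $\nu$ satisfy \eqref{range}. There is $\delta=\delta(\nu)>0$ such that, whenever \eqref{approx} holds, every minimizer for every $\lambda>0$ satisfies:
\begin{enumerate}
\item[(a)] $\sum_{\tau\ \mathrm{excited}}m_\tau\le\lambda/20$;
\item[(b)] if $w,w'$ are ground types with $h_w\ge h_{w'}$, then $m_w\le m_{w'}+\lambda/20$.
\end{enumerate}
\end{proposition}

The two propositions are proved in Appendices \ref{app:limit} and \ref{app:weights}.

\begin{proof}[Proof of Theorem \ref{thm:path}]
There are only $4k$ ring nodes, so it suffices to treat one node $r\in B_0$. By the two propositions, we may assume (a) and (b). Put $\mu_\tau:=m_\tau/\lambda$ and $g_j:=\sum_\tau\mu_\tau Z_j(\tau)$. The optimality conditions for \eqref{est} say that $|g_j|\le1$ for $j\in\mathcal J$, and that $g_j=\operatorname{sign}\vartheta_j$ whenever $\vartheta_j\ne0$. By \eqref{Z} and (a),
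\begin{equation}\label{g}
\Big|g_j-\sum_{w\ge j}\mu_w+\sum_{w<j}\mu_w\Big|\le\frac1{20},\qquad
\Big|g_i-g_j-2\sum_{w=i}^{j-1}\mu_w\Big|\le\frac1{10}\quad(i\le j).
\end{equation}

Suppose that $\vartheta_j<0$ for some $j\le6$. Then $g_j=-1\le g_7$, so \eqref{g} gives $\mu_j\le1/20$. By (b), every ground type $w$ with $h_w\ge h_j$ has $\mu_w\le1/10$.

We show by downward induction that $h_w\ge h_j$ for all $w\le j$. Assume this for $i\le w\le j$, where $1\le i\le j$. Then \eqref{g} gives
$$g_i\le-1+2\cdot\tfrac5{10}+\tfrac1{10}<1.$$
Hence $\vartheta_i\le0$, and \eqref{hdiff} yields $h_{i-1}\ge h_i\ge h_j$. This completes the induction.

Thus $\mu_w\le1/10$ for all $w<j$. The first inequality in \eqref{g} now gives $g_j\ge-\frac6{10}-\frac1{20}>-1$, a contradiction. Therefore $\vartheta_j\ge0$ for all $j\le6$.

The facts just used are preserved by the substitutions
$$\vartheta_j\mapsto-\vartheta_{8-j},\qquad g_j\mapsto-g_{8-j},\qquad (h_w,\mu_w)\mapsto(h_{7-w},\mu_{7-w}).$$
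So the same argument gives $\vartheta_j\le0$ for all $j\ge2$. In particular, $\vartheta_3=\vartheta_5=0$.
\end{proof}

Theorem \ref{thm:path} also covers the minimization of $\cL$ over an $\ell_1$-ball of any positive radius, as in \cite{wu}. Such a minimizer solves \eqref{est} for some Lagrange multiplier $\lambda\ge0$. The case $\lambda=0$ does not occur under \eqref{approx}: since $W(0)\to0$ as $\lambda\to0$, the positive function $\cL$ has infimum zero and no unconstrained minimizer.

\subsection{Comparison of the RISE and the RPLE}
Fix $k\ge2$, $d\ge4$ and $0<\alpha\le1/576$. Let $\mathcal M_p(\gamma)$ be the class of models whose nonzero couplings have absolute value at least $1$, and in which every node has degree at most $d$, has width at most $\gamma$, and satisfies Assumption \ref{asm}.

Call an estimator of the hypergraph \emph{$\phi$-based} if each hyperedge that it outputs has a nonzero coefficient in some minimizer of \eqref{est}, for some node and some $\lambda>0$. Say that $\nu$ is \emph{sufficient} if some $\phi$-based estimator recovers the hypergraph from $\lceil\nu\Lambda\rceil$ samples with probability tending to one as $p\to\infty$, uniformly over $\mathcal M_p(\gamma)$. Let $\nu_\phi(\gamma)$ be the supremum of the values that are not sufficient. Define $\nu_*(\gamma)$ in the same way, allowing all estimators.

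\begin{corollary}\label{cor}
There are constants $c',C',\gamma_0>0$, depending only on $k,d,\alpha$, such that for all $\gamma\ge\gamma_0$ and all losses satisfying Condition \ref{cond},
$$c'\gamma^{-2}\psi(\gamma)^{-2}\le\nu_\phi(\gamma)\le C'\psi(\gamma)^{-2}.$$
Moreover,
$$c'e^{2\gamma}\le\nu_*(\gamma)\le\nu_{\mathrm{RISE}}(\gamma)\le C'e^{2\gamma},\qquad
c'\gamma^{-2}e^{4\gamma}\le\nu_{\mathrm{RPLE}}(\gamma)\le C'e^{4\gamma}.$$
\end{corollary}

\begin{proof}
For the upper bounds, apply Theorem \ref{thm:up} at each node with $\varepsilon=p^{-2}$. We have $\Lambda_\varepsilon\le4\Lambda$ for large $p$. So if $\nu\ge C'\psi(\gamma)^{-2}$, then with probability at least $1-1/p$ all errors are smaller than $1/2$, and thresholding at $1/2$ recovers the hypergraph.

For the lower bounds, note that the models in Theorems \ref{thm:minimax} and \ref{thm:path} belong to $\mathcal M_p(\gamma)$, by Lemma \ref{lem:ring}. Theorem \ref{thm:minimax} gives the bound on $\nu_*$, since $\Lambda\le k\log p$. The range \eqref{range} is nonempty for large $\gamma$, because $\psi(\gamma)\le e^{-\gamma}$. By Theorem \ref{thm:path}, its right endpoint is not sufficient.
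\end{proof}

The separation also holds for the $\ell_2$ error studied in \cite{liu}, on one and the same model. Take the model of Theorem \ref{thm:path} with $\gamma$ large, and let $n/\Lambda\to ce^{4\gamma}/(4\gamma^2)$. With probability tending to one, at every ring node, the RISE tuned as in Theorem \ref{thm:up} with $\varepsilon=p^{-2}$ has error at most $C\gamma e^{-\gamma}$. The RPLE has error at least $\sqrt2$ for every $\lambda>0$.

\section{Discussion}\label{sec:disc}
The separation is a worst-case statement, expressed in terms of the width. It does not say that the RISE is better on every model. Theorem \ref{thm:path} takes $p\to\infty$ with $k$ and $\gamma$ fixed, and its constants are far from optimal, so it makes no prediction about the sixteen-node experiments of \cite{liu}. It concerns the nodewise $\ell_1$ estimators \eqref{est}, and does not cover the pseudolikelihood summed over nodes, nonconvex penalties, or multistage methods that can add new hyperedges.

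Two questions remain open here. One is the correct power of $\gamma$ in $\nu_{\mathrm{RPLE}}(\gamma)$. The other is whether the worst-case exponents of the two methods differ when Assumption \ref{asm} is dropped.

\appendix

\section{Gradient and Curvature Bounds}
In this section we work in the setting of Theorem \ref{thm:up}.

\begin{lem}\label{lem:grad}
If $n\ge e^{2\gamma}\Lambda_\varepsilon$, then $\|\nabla\cL(\theta_r)\|_\infty\le3\sqrt{\Lambda_\varepsilon/n}$ with probability at least $1-\varepsilon/2$.
\end{lem}

\begin{proof}
Write $H:=\sum_{e\ni r}\theta_ex_e=x_rf$, where $f$ does not depend on $x_r$. Given the other spins, $x_r$ has probabilities $e^H/(2\cosh f)$. By \eqref{mono}, $\psi(H)=ae^{-H}$, where $a:=e^f\psi(f)\le1$ does not depend on $x_r$. Summing over $x_r=\pm1$ gives
$$\E[\psi(H)x_e]=0\quad(e\ni r),\qquad\E[\psi(H)^2]=\E[a^2]\le1.$$
Also $\psi(H)\le e^\gamma$. By Bernstein's inequality, outside an event of probability $2e^{-\Lambda_\varepsilon}$, a given coordinate of the gradient has absolute value at most
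$$\sqrt{2\Lambda_\varepsilon/n}+2e^\gamma\Lambda_\varepsilon/(3n)\le3\sqrt{\Lambda_\varepsilon/n}.$$
A union bound over the $e^\Lambda$ coordinates finishes the proof.
\end{proof}

\begin{lem}\label{lem:curv}
If $n\ge2^{12}d^2\Lambda_\varepsilon/\alpha^2$, then with probability at least $1-\varepsilon/2$,
$$\Delta(\eta)\ge\frac{\alpha\psi(\gamma)}{30}\|\eta\|_2^2\qquad\text{for all }\eta\in K\text{ with }\|\eta\|_1\le1.$$
\end{lem}

\begin{proof}
Let $\hat Q$ be the empirical version of $Q$. By Hoeffding's inequality, outside an event of probability $2e^{2\Lambda-2\Lambda_\varepsilon}\le\varepsilon/2$, all entries of $\hat Q-Q$ have absolute value at most $2\sqrt{\Lambda_\varepsilon/n}\le\alpha/(32d)$. Since $\|\eta\|_1^2\le16d\|\eta\|_2^2$ on $K$, we get $\eta^\top\hat Q\eta\ge\frac\alpha2\|\eta\|_2^2$ there.

For $|z|\le\gamma+1$, we have $\phi''(z)\ge\psi(\gamma+1)\ge e^{-2}\psi(\gamma)$. Taylor's theorem gives $\Delta(\eta)\ge\frac12e^{-2}\psi(\gamma)\,\eta^\top\hat Q\eta$, and $4e^2<30$.
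\end{proof}

\section{Verification of Assumption \ref{asm} for the Ring}

\begin{lem}\label{lem:ring}
Consider a model made of disjoint rings and free nodes, with $\gamma\ge8$. For each ring:
\begin{enumerate}
\item[(i)] $\sum_j\sigma_j\sigma_{j+3}=2$ on the ground types, $q\le15e^{10-2\gamma}$, and every ground type has probability $(1-q)/8\in[1/9,1/8]$;
\item[(ii)] given the types of all the rings, $x_e$ is a uniform sign for every spurious set $e$;
\item[(iii)] Assumption \ref{asm} holds at each of its nodes with $\alpha=1/576$.
\end{enumerate}
At a free node $K=\{0\}$, so Assumption \ref{asm} holds trivially.
\end{lem}

\begin{proof}
Let $G$ be the group of sign vectors $y$ such that $y_{B_0}=\cdots=y_{B_7}$ in each ring. The configurations with prescribed types form a coset of $G$, and the probability mass function is constant on each coset.

(i) The term $\sigma_j\sigma_{j+3}$ is the product of three consecutive bonds. On a ground type exactly three of these eight terms are negative, so their sum is $2$. With $b:=\gamma/2-1$, the exponent \eqref{ring} equals $6b+2\omega$ on every ground type. An excited type has at least three negative bonds, so its exponent is at most $2b+8\omega$. Hence $q\le\frac{120}8e^{6-4b}=15e^{10-2\gamma}\le1/9$.

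(ii) The character $y\mapsto y_e$ is trivial on $G$ exactly when $e$ is a union of blocks that uses an even number of blocks from each ring. Any four blocks contain at least $4\lfloor k/2\rfloor>k$ nodes. So a $k$-set of this kind containing $r$ is a core set. A nontrivial character is balanced on every coset.

(iii) Let $\eta\in K$, let $\vartheta$ be its core coordinates, and put $h:=\sum_j\vartheta_jZ_j$. By (ii), $h$ is the conditional expectation of $\sum_e\eta_ex_e$ given the types. By Jensen's inequality, (i) and \eqref{hdiff},
$$\eta^\top Q\eta\ge\frac19\sum_{w=0}^7h_w^2\ge\frac1{36}\sum_{w=1}^7(h_w-h_{w-1})^2=\frac19\|\vartheta\|_2^2.$$
Finally, $S$ consists of at most four core sets, so $\|\eta\|_2\le\|\eta\|_1\le4\|\eta_S\|_1\le8\|\vartheta\|_2$.
\end{proof}

\section{Proof of Proposition \ref{prop:limit}}\label{app:limit}
Write $\mathcal I(v):=\sum_\tau P_\tau I(v_\tau)$. The power series of $I$ shows that
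\begin{equation}\label{I}
x^2/2\le I(x)\le x^2,\qquad I(sx)\le s^2I(x)\qquad(|x|\le1,\ 0\le s\le1).
\end{equation}
Let $n_\tau$ be the number of samples of type $\tau$. We condition on the types, and assume that $|n_\tau/n-P_\tau|\le n^{-1/3}$ for all $\tau$, an event whose probability tends to one. The numbers $P_\tau$ are positive and fixed, so $n_\tau/(nP_\tau)\to1$.

For $u\in\R^n$, let $\bar u\in\R^\cT$ be the vector of its averages over the samples of each type. Call $v$ \emph{attainable} if $v=\bar\xi$ for some $\xi\in\{-1,1\}^n$. There are at most $(n+1)^{128}$ attainable vectors. For $\xi$ uniform on $\{-1,1\}^n$, the standard entropy bounds for binomial coefficients give
\begin{equation}\label{types}
\p(\bar\xi=v)=\exp\big(-n\mathcal I(v)+o(n)\big),\qquad\text{uniformly over attainable }v.
\end{equation}

\subsection*{The lower bound on $V$}
By Lemma \ref{lem:ring}(ii), each column of $\Xi$ is uniform on $\{-1,1\}^n$. There are at most $e^\Lambda=e^{n/\nu+o(n)}$ columns. By \eqref{types} and a union bound, with probability tending to one every column $\xi$ has $\mathcal I(\bar\xi)\le(1+\delta)/\nu$. By \eqref{I}, this implies $\|\bar\xi\|_{(\nu)}\le1+\delta$. Hence $u=\Xi\eta$ satisfies $\|\bar u\|_{(\nu)}\le(1+\delta)\|\eta\|_1$ for every $\eta$. Jensen's inequality within each type gives
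$$\frac1n\sum_i\phi(h_{\tau_i}+u_i)\ge\sum_\tau\frac{n_\tau}n\phi(h_\tau+\bar u_\tau).$$
Since $\phi\ge0$, it follows that $V\ge W/(1+\delta)$ for large $p$.

\subsection*{The upper bound on $V$}
Call a closed halfspace of $\R^n$ \emph{heavy} if it contains at least a fraction $e^{-\Lambda/(1+\delta)}$ of $\{-1,1\}^n$. We first show that, with probability tending to one, every heavy halfspace contains a column of $\Xi$.

Condition on all the ring spins. Choose $n^3$ disjoint groups of free nodes, each of size $\lfloor(p-4k)/n^3\rfloor$. Each $(k-1)$-subset $A$ of a group gives the spurious set $A\cup\{r\}$. Since $k$ is fixed and $n=O(\log p)$, a group supplies $e^{(1-o(1))\Lambda}$ columns. These columns are uniform and pairwise independent, and different groups are independent.

By Chebyshev's inequality, for large $p$ a given heavy halfspace contains no column from a given group with probability at most $1/2$. It therefore contains no column at all with probability at most $2^{-n^3}$. Halfspaces have VC dimension $n+1$, so by Sauer's lemma they cut out at most $2^{(n+1)^2}$ subsets of $\{-1,1\}^n$. A union bound proves the assertion. We assume from now on that it holds.

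Identify $v\in\R^\cT$ with the vector $(v_{\tau_i})_{i\le n}\in\R^n$. We claim that, for large $p$, every $v$ with $\mathcal I(v)\le(1+\delta)^{-2}/\nu$ lies in the convex hull of the columns.

Round each $|v_\tau|$ up to the next possible average of $n_\tau$ signs. Then $v$ is a convex combination of the attainable vectors $v'$ that have these absolute values. Since $I$ is uniformly continuous on $[-1,1]$, each of them has $\mathcal I(v')\le\mathcal I(v)+o(1)$. It suffices to prove that each $v'$ lies in the hull.

Take a closed halfspace containing $v'$. The group that shifts the samples of each type cyclically, independently for different types, has order at most $n^{128}$ and acts on $\{\xi:\bar\xi=v'\}$. Every orbit has barycenter $v'$, and so meets the halfspace. By \eqref{types}, the halfspace contains at least a fraction
$$n^{-128}\,\p(\bar\xi=v')\ge\exp\big(-\Lambda/(1+\delta)^2-o(\Lambda)\big)$$
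of the cube. It is therefore heavy, and contains a column. So no hyperplane strictly separates $v'$ from the columns, which proves the claim.

For $v\ne0$, \eqref{I} shows that the claim applies to $v/((1+\delta)\|v\|_{(\nu)})$. Hence every $v\in\R^\cT$ can be written as $\Xi\eta$ with $\|\eta\|_1\le(1+\delta)\|v\|_{(\nu)}$. This gives $V\le(1+\delta)W$ for large $p$. None of the events above depends on $h$ or $\lambda$. \qed

\section{Proof of Proposition \ref{prop:weights}}\label{app:weights}
The argument is deterministic. We take $\nu_0:=10^7$, then $c\le1$ small, and finally $\delta\le1/3$ so that $\zeta:=8\delta\sqrt\nu$ is sufficiently small in terms of $\nu$. By \eqref{loss} and \eqref{range},
\begin{equation}\label{nu}
\sqrt\nu\le\sqrt c\,e^{2\gamma}/\gamma.
\end{equation}
Write $\one_{\mathrm{ex}}$ for the indicator of the excited types, and $m_{\mathrm{ex}}:=\langle m,\one_{\mathrm{ex}}\rangle$.

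By \eqref{I} and $P_w\ge1/9$, we have
\begin{equation}\label{N1}
\|\one\|_{(\nu)}\le\sqrt\nu,\qquad|v_w|\le5\|v\|_{(\nu)}/\sqrt\nu\quad\text{for ground types }w.
\end{equation}
Rescaling by $\sqrt{1+\nu a/t^2}$ and using \eqref{I} also shows that, for $t>0$ and $a\ge0$,
\begin{equation}\label{N2}
\mathcal I(v'/t)\le\frac1\nu+\frac a{t^2}\quad\Longrightarrow\quad\|v'\|_{(\nu)}\le t+\frac{\nu a}{2t}.
\end{equation}

\subsection*{Preliminary bounds}
Fix $\lambda>0$ and a minimizer $(\vartheta,\eta)$, with $h$ and $m$ as in \eqref{weights}. Let $v$ attain the minimum in $W(h)$. Replacing $v$ by its positive part, we may assume that $v\ge0$. Put $t:=\|v\|_{(\nu)}$.

Let $T$ be the smallest number such that $T\ge20$ and $\psi(T)\le\lambda\sqrt\nu$. Define $L$ by $\psi(L)=\psi(30T)/\sqrt\nu$. By \eqref{mono} and \eqref{loss},
\begin{equation}\label{L}
30T\le L\le30T+\tfrac12\log\nu,\qquad\phi(L)\le\psi(L)\le\lambda.
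\end{equation}
Using the constant functions $0$ and $T$ in the definition of $W(0)$ gives $W(0)\le\min\{1,2\lambda T\sqrt\nu\}$. Since $V(h)\le V(0)$ and $(1+\delta)^2\le2$, we obtain
\begin{equation}\label{W}
W(h)\le\min\{2,\,4\lambda T\sqrt\nu\}.
\end{equation}
Hence $t\le4T\sqrt\nu$, and $v_w\le20T$ on the ground types by \eqref{N1}. Also $\phi(h_w+v_w)\le18$ on these types. Together with \eqref{loss} and $h_7=-h_0$, this gives
\begin{equation}\label{low}
h_w+v_w\ge-18\quad\text{for ground types }w,\qquad|h_7|\le20T+18\le L.
\end{equation}

\subsection*{Three perturbations}
Suppose that $W(h')\le W(h)+y$ for some $h'\in\R^\cT$ and $y\ge0$. By \eqref{approx} and \eqref{W},
\begin{equation}\label{transfer}
V(h')-V(h)\le(1+\delta)y+2\delta W(h)\le2y+\zeta\lambda T.
\end{equation}
The convexity of $\phi$ and the optimality conditions for $\eta$ show that $-m$ is a subgradient of $V$ at $h$, that is,
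\begin{equation}\label{subgrad}
\langle m,h-h'\rangle\le V(h')-V(h).
\end{equation}
We use three choices of $h'$. In each case, $y\ge0$ stands for any number with $W(h')\le W(h)+y$.

\smallskip
\emph{Perturbation 1.} Let $h':=\frac12(h_7+L)Z_1+\frac12(h_7-L)Z_7$. By \eqref{low}, its coefficient vector has $\ell_1$-norm $L$. It agrees with $h$ on the types $0$ and $7$, equals $L$ on the types $1,\ldots,6$, and is at least $-L$ everywhere. Since $1,7\in\mathcal J$, the optimality of $\vartheta$ and \eqref{transfer} give
\begin{equation}\label{P1}
\|\vartheta\|_1\le L+2y/\lambda+\zeta T.
\end{equation}

\emph{Perturbation 2.} Let $h':=h-s\one_{\mathrm{ex}}$ with $s>0$. By \eqref{transfer} and \eqref{subgrad},
\begin{equation}\label{P2}
m_{\mathrm{ex}}\le(2y+\zeta\lambda T)/s.
\end{equation}

\emph{Perturbation 3.} Let $w\ne w'$ be ground types with $h_w\ge h_{w'}$. Obtain $\tilde h$ and $\tilde v$ from $h$ and $v$ by averaging the coordinates $w$ and $w'$. Since $P_w=P_{w'}$, convexity gives
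\begin{equation}\label{sym}
\|\tilde v\|_{(\nu)}\le t,\qquad\sum_\tau P_\tau\phi(\tilde h_\tau+\tilde v_\tau)\le\sum_\tau P_\tau\phi(h_\tau+v_\tau).
\end{equation}
Put $D:=\one_{w'}-\one_w$ and $h':=\tilde h+sD$ with $s>0$. Then
$$\langle m,h-h'\rangle=\big(s+\tfrac12(h_w-h_{w'})\big)(m_w-m_{w'}).$$
The first factor is at least $s$, so \eqref{transfer} and \eqref{subgrad} give
\begin{equation}\label{P3}
m_w-m_{w'}\le(2y+\zeta\lambda T)/s.
\end{equation}

It remains to bound $y$. For large penalties we keep $v$ fixed and pay for the perturbation in the loss. For small penalties we offset the perturbation by changing $v$.

\subsection*{Case 1: $T=20$}
Here $\lambda\ge\lambda_0:=e^{-40}/\sqrt\nu$. By \eqref{loss} and \eqref{range},
$$\psi(L)\ge e^{-1200}c^{-1/2}\gamma\,\psi(\gamma).$$
For small $c$ this forces $L<\gamma$, and then $e^{2L}\psi(L)\le e^{2\gamma}\psi(\gamma)$ by \eqref{mono}. Since $q\le Ce^{-2\gamma}$,
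\begin{equation}\label{small1}
qLe^{2L}\le C\gamma\,\psi(\gamma)/\psi(L)\le C\sqrt c.
\end{equation}

In Perturbation 1, keep $v$. As $v\ge0$, we may take $y=\phi(L)+q\phi(-L)$. By \eqref{loss} and \eqref{L}, $\phi(-L)\le2L\psi(-L)\le2Le^{2L}\lambda$. So $y\le2\lambda$ by \eqref{small1}, and \eqref{P1} gives $\|\vartheta\|_1\le L+5$.

In Perturbation 2, take $s=1$ and keep $v$. Since $h+v\ge-L-5$, we may take $y=q\psi(-L-6)\le qe^{2L+12}\lambda$. By \eqref{P2} and \eqref{small1}, $m_{\mathrm{ex}}\le(C\sqrt c+20\zeta)\lambda\le\lambda/20$. This is (a).

In Perturbation 3, take $s=e^{-19}\lambda_0/80<1$ and use $\tilde v$. The function $\tilde h+\tilde v$ has a common value $z\ge-18$ at $w$ and $w'$, by \eqref{low}. Since $\phi''\le2e^{19}$ on $[-19,\infty)$, \eqref{sym} allows us to take
$$y=P_w\big(\phi(z+s)+\phi(z-s)-2\phi(z)\big)\le e^{19}s^2.$$
By \eqref{P3}, $m_w-m_{w'}\le\lambda_0/40+20\zeta\lambda/s\le\lambda/20$, because $s$ depends only on $\nu$. This is (b).

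\subsection*{Case 2: $T>20$}
Here $\psi(T)=\lambda\sqrt\nu$. We first bound $t$ from below. Choose $w\in\{0,7\}$ with $h_w\le0$. By \eqref{loss} and \eqref{W},
$$\psi(v_w)/18\le P_w\phi(h_w+v_w)\le4T\psi(T).$$
On the other hand, $\psi(T/2)\ge e^{T/2}\psi(T)>72T\psi(T)$. Hence $v_w\ge T/2$, and \eqref{N1} gives $t\ge T\sqrt\nu/10$. Combining this with \eqref{L}, \eqref{nu} and $\nu\ge\nu_0$, we get
\begin{equation}\label{small2}
4L\le t,\qquad\rho:=\frac{\nu qL}t\le10q\sqrt\nu\,(30+2\gamma)\le C\sqrt c.
\end{equation}
For $0\le M\le4L$, let $v^M$ agree with $v$ on the ground types and equal $M$ on the excited types. Then $\mathcal I(v^M/t)\le1/\nu+qM^2/t^2$. So by \eqref{N2},
\begin{equation}\label{vM}
\|v^M\|_{(\nu)}\le t+\rho M^2/(2L).
\end{equation}

In Perturbation 1, use $v^{2L}$. The loss is unchanged on the types $0$ and $7$, and $h'+v^{2L}\ge L$ on all other types. By \eqref{L} and \eqref{vM}, we may take $y=\lambda(1+2\rho L)$. Since $L\ge600$, \eqref{P1} and \eqref{small2} give
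$$\|\vartheta\|_1\le L+2+4\rho L+\zeta T\le2L.$$

In Perturbation 2, take $s=L$ and use $v^{4L}$. The loss is unchanged on the ground types, and $h'+v^{4L}\ge L$ on the excited types. So we may take $y=\lambda(1+8\rho L)$. By \eqref{P2},
$$m_{\mathrm{ex}}\le\lambda\Big(\frac2L+16\rho+\frac\zeta{30}\Big)\le\frac\lambda{20}.$$
This is (a).

In Perturbation 3, take $s=t/(40\nu)$ and use $v':=\tilde v-sD$. Then $h'+v'=\tilde h+\tilde v$, so the loss does not increase, by \eqref{sym}. By \eqref{N1}, the common value $x$ of $\tilde v/t$ at $w$ and $w'$ satisfies $|x|+s/t\le1/2$. Since $I''\le4/3$ on $[-1/2,1/2]$,
$$\mathcal I(v'/t)=\mathcal I(\tilde v/t)+P_w\big(I(x+s/t)+I(x-s/t)-2I(x)\big)\le\frac1\nu+\frac{s^2}{t^2}.$$
By \eqref{N2}, we may take $y=\lambda\nu s^2/(2t)$. Then \eqref{P3} and $t\ge T\sqrt\nu/10$ give
$$m_w-m_{w'}\le\frac\lambda{40}+400\,\zeta\sqrt\nu\,\lambda\le\frac\lambda{20}.$$
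This is (b), and the proof is complete. \qed

\end{document}
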